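# Total Disclosure of Almost Every Tuple in Optimal and Near-Optimal Anonymized and Diversified Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fang and Chang showed that an optimal $k$-anonymized, entropy $\ell$-diversified table can reveal the sensitive value of one tuple with certainty. We determine how many tuples can be revealed in the worst case. As in their proof, identifiers are bit strings, they are generalized to disjoint patterns, and the loss is the number of stars. For all fixed $k\ge\ell\ge2$, we give tables of $n$ tuples whose optimal generalization reveals all but a constant number of them, to an adversary with no outside information. We then consider algorithms that stay within a factor $\rho$ of the optimum and star only the positions where the strings of a block differ. For $\rho\le n^{1/2-\varepsilon}$, the number of tuples that all such algorithms can be forced to reveal is $\Theta(n\min\{1,(\log n)/\rho\})$. It is almost all of them when $\rho=o(\log n)$, and a vanishing fraction when $\rho/\log n\to\infty$. If the adversary also knows the identifiers, every algorithm with ratio $\rho$ can be forced to reveal $n-O(\rho^2)$ tuples.

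**Key words:** Data publishing, $k$-anonymity, $\ell$-diversity, total disclosure, approximation ratio

## 1 Introduction

A publisher of personal records usually coarsens the identifying attributes until the table satisfies $k$-anonymity [9] and $\ell$-diversity [7]. Among the tables that pass these tests, the most informative one is preferred. Fang and Chang [4] pointed out that this preference is itself a source of information, since an adversary can discard every candidate original for which a better table existed. Their main theorem says that, for all $k\ge\ell\ge2$, some optimal table suffers *total disclosure*: the adversary learns a sensitive value with certainty.

Their example exposes the value of exactly one tuple. It is also easy to repair. When the example is large, starring every bit costs about twice the optimum and discloses no value with certainty. One might therefore hope that total disclosure touches only a few tuples, or that it disappears once the publisher accepts a table within a constant factor of the optimum.

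We show that both hopes fail in the worst case, and we find the approximation ratio at which the disclosure of most tuples stops. Table 1 lists the results. They use the setting of [4]: bit strings, disjoint patterns, entropy $\ell$-diversity, and the number of stars as the loss.

**Table 1.** Totally disclosed tuples in a table of $n$ tuples, for fixed $k\ge\ell\ge2$. The lower bounds hold for specially constructed tables.

| | Ratio $\rho$ | Outside information | Disclosed tuples |
|---|---|---|---|
| Fang and Chang [4] | $1$ | none | $1$ |
| Theorem 1(a) | $1$ | none | $n-O(1)$ |
| Theorem 1(b) | $\le n^{1/2-\varepsilon}$ | none | at least $n/(1+O(\rho/\log n))$ |
| Theorem 5 (all tables) | any | none | at most $\max\{3,\,128\,n\ln n/\rho\}$ |
| Theorem 7 | any | all identifiers | $n-O(\rho^2)$ |

The lower bounds apply to every algorithm with the given ratio, even one that is randomized, secret or computationally unbounded. In Theorem 1(b) and Theorem 5 we assume that a position is starred only if the strings of the block differ there. This is the usual convention for suppression [8, 12], and optimal tables always obey it. Theorem 7 does not need it.

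Section 2 reviews earlier work and Section 3 fixes the notation. In Section 4 we formulate the leakage, illustrate the main device, and prove the theorems. Section 5 concludes.

## 2 Related Work

Wong et al. [10] introduced the minimality attack, and Zhang et al. [13] studied adversaries who know the disclosure algorithm. Xiao, Tao and Koudas [11] considered an adversary who knows the algorithm and all identifiers. They gave an optimal table that exposes one individual, and a contrived algorithm that exposes everyone. They also designed algorithms that resist such an adversary, as did Jin et al. [6]. Cormode et al. [3] showed that the minimality attack gains little against several classes of algorithms. Approximation algorithms for the number of stars appear in [8, 12], in a model where patterns may overlap.

The strongest earlier attack that we know of is Cohen's downcoding [2]. For a specially built distribution and hierarchy, it recovers information on every attribute of every record, with probability close to one, from any *minimal* hierarchical $k$-anonymizer with local recoding. Chhillar et al. [1] narrow down the possible records, without a distribution, for one greedy algorithm. Our model differs from both. Our inferences are certain and use no distribution. They assume only a bound on the approximation ratio, which does not imply minimality, and they come with a matching upper bound. We are not aware of an earlier result relating this ratio to the number of disclosed tuples.

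Two ideas below come from the proof of Fang and Chang [4]. A block with $\ell$ equally frequent values refuses a further copy of one of them, and a single stray tuple can keep a large block starred. The second idea also appears in [11, Example 2]. We add a way for one stray tuple to monitor any number of blocks, and a way to make every other generalization of the true table expensive.

## 3 Background and Notations

We fix integers $k\ge\ell\ge2$ and write $\log$ for $\log_2$.

### 3.1 Generalization

A *table* $T$ is a multiset of $n$ tuples $(q,s)$. The *string* $q\in\{0,1\}^d$ is the quasi-identifier, and $s$ is the sensitive *value*. A *pattern* is a word in $\{0,1,*\}^d$. It *covers* the strings that agree with it outside its stars.

A *generalization* $T^*$ of $T$ partitions the tuples into *blocks* and replaces the strings of each block by a pattern that covers them. The values are published unchanged. As in [4], the generalized domain is a partition, so **no string in $\{0,1\}^d$ is covered by two blocks**. In particular, a tuple belongs to the block that covers its string.

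A generalization is *tight* if each pattern has stars only at the positions where the strings of its block differ.

### 3.2 $k$-anonymity and $\ell$-diversity

A block is *diverse* if the empirical distribution of its values has entropy at least $\log\ell$. A generalization is *valid* if every block is diverse and has at least $k$ tuples. The *posterior belief* $\beta_{q,s}$ is the fraction of tuples with value $s$ in the block covering $q$. It is less than $1$ in every valid generalization.

### 3.3 Optimal and Near-Optimal Generalized Tables

The *cost* of $T^*$ is its number of stars, summed over all tuples. This is the negative of the utility function of [4]. Let $\mathrm{opt}(T)$ be the least cost of a valid generalization of $T$. Removing needless stars preserves validity, so every optimal generalization is tight.

For $\rho\ge1$, a generalization of $T$ is *$\rho$-optimal* if it is valid, tight, and costs at most $\rho\cdot\mathrm{opt}(T)$. A *$\rho$-approximation algorithm* returns a $\rho$-optimal generalization whenever one exists. We write
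$$\mathcal G_\rho^{-1}(T^*)=\{T' : T^*\text{ is a $\rho$-optimal generalization of }T'\}.$$

## 4 Information Leakage

Section 4.1 defines the quantity of interest and Section 4.2 gives an example. The lower bound is in Section 4.3 and the upper bound in Section 4.4. Section 4.5 treats an adversary who knows the strings.

### 4.1 Formulation of Leakage

Let $T^*$ be a $\rho$-optimal generalization of $T$. A tuple $(q,s)$ of $T$ is *totally disclosed* if, in every table of $\mathcal G_\rho^{-1}(T^*)$, all tuples with string $q$ have value $s$.

The inputs on which a $\rho$-approximation algorithm can return $T^*$ all lie in $\mathcal G_\rho^{-1}(T^*)$. So for any such algorithm, and any prior that gives $T$ positive probability, the adversary's enhanced belief $\gamma_{q,s}$ that the individual with string $q$ has value $s$ satisfies
$$\beta_{q,s}<\gamma_{q,s}=1 .$$
For $\rho=1$ this is total disclosure in the sense of [4].

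Let $\Delta(n,\rho)$ be the largest $u$ for which some table of $n$ tuples has a valid generalization, and *each* of its $\rho$-optimal generalizations totally discloses at least $u$ tuples. The string length $d$ is unrestricted.

### 4.2 Example

Let $k=\ell=2$, and take a block $H$ with three copies of Fever and three of Cough. Table 2 shows what happens when other tuples join it.

**Table 2.** A balanced block used as a test.

| Added to $H$ | Counts | Entropy | Diverse |
|---|---|---|---|
| nothing | 3, 3 | 1 | yes |
| Fever | 4, 3 | 0.985 | no |
| Fever, Fever | 5, 3 | 0.954 | no |
| Fever, Fever, Cancer | 5, 3, 1 | 1.351 | yes |

Now suppose that many published blocks contain Fever and Cancer, and that the first bit is starred in each. Suppose also that $H$ is the only block able to receive their tuples with first bit $1$. Then $H$ accepts these tuples only if some Cancer patient is among them.

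We will arrange that any such acceptance makes room for a stray tuple, whose move removes most of the stars in the table. Since the publisher did not make this saving, the Cancer patient has first bit $0$ in *every* one of these blocks.

### 4.3 Results for $\ell$-diversified Tables

**THEOREM 1** *Fix integers $K\ge k\ge\ell\ge2$.*

*(a) There is a constant $C$ such that, for every $n\ge C$, some table of $n$ tuples has a unique optimal generalization, and this generalization totally discloses at least $n-C$ tuples.*

*(b) Fix $0<\varepsilon<1/2$. For all sufficiently large $n$ and all $1\le\rho\le n^{1/2-\varepsilon}$, some table of $n$ tuples has exactly one $\rho$-optimal generalization, and this generalization totally discloses at least*
$$\frac{n}{1+16K\rho/(\varepsilon\log n)}$$
*tuples.*

*In both parts, the tuples counted have distinct strings and posterior belief $1/K$. They occur in every table of $\mathcal G_\rho^{-1}(T^*)$, so the adversary recovers their strings as well as their values.*

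**Proof:**

We build one family of tables, prove three lemmas, and then choose the parameters. Put
$$m=k+1,\qquad h=\ell m,\qquad \lambda=9(h+3K).$$
The parameters are integers $t\ge1$, $D\ge1$, $R\ge K^2$, $N\ge k+1$ and $S\ge k$, and a set $P\subseteq\{0,1\}^D\setminus\{\mathbf 0\}$.

**The table.** A string consists of a field $x\in\{0,1\}^K$, a field $y\in\{0,1\}^D$, and the *switches*
$$a_1,\dots,a_t,\qquad b,\qquad c_1,\dots,c_K,\qquad v,\qquad g_p\ \ (p\in P).$$
Each switch is a field of $2R$ bits. It is *off* if it reads $0^{2R}$, *half* if it reads $1^R0^R$, and *on* if it reads $1^{2R}$. Any two of these states differ in at least $R$ bits.

We write a string as $\langle x,y\mid\text{list}\rangle$. The list names the switches that are on, $\sigma/2$ means that $\sigma$ is half, and all unlisted switches are off. Let $e_j$ be the $j$-th unit vector, and let $\mathbf 0$ and $\mathbf 1$ be the all-zero and all-one vectors. The symbols $A_1,\dots,A_K$, $F_1,\dots,F_\ell$ and $E_1,\dots,E_N$ denote distinct values.

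The table $T$ consists of the groups in Table 3, where $1\le i\le t$, $1\le j\le K$ and $p\in P$.

**Table 3.** The table $T$ and its generalization $T^*$.

| Group | Strings | Values | Starred in $T^*$ |
|---|---|---|---|
| $B_i$ | $\langle e_j,\mathbf 0\mid a_i\rangle$, one tuple for each $j$ | $A_j$ at $x=e_j$ | $x$ |
| $H_j$ | $h$ tuples at $\langle e_j,\mathbf 0\mid c_j\rangle$ | $m$ each of $A_j,F_2,\dots,F_\ell$ | nothing |
| $O$ | one tuple at $\langle\mathbf 0,\mathbf 0\mid b\rangle$, and $h-1$ at $\langle\mathbf 0,\mathbf 0\mid\ \rangle$ | $m$ each of $F_1,\dots,F_\ell$ | $b$ |
| $Z$ | one tuple $z$ at $\langle\mathbf 0,\mathbf 0\mid a_1,v\rangle$, and $N-1$ at $\langle\mathbf 0,\mathbf 1\mid a_1,v\rangle$ | $E_1,\dots,E_N$ | $y$ |
| $Y_p$ | $h$ tuples at $\langle\mathbf 0,p\mid a_1,v,g_p\rangle$ | $m$ each of $F_1,\dots,F_\ell$ | nothing |
| guards | see (1) | distinct within a guard | nothing |

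A *guard* is a group of at least $S$ tuples with a common string. There is one guard at each of the strings
$$\langle\mathbf 1,\mathbf 0\mid b/2\rangle,\qquad\langle\mathbf 0,\mathbf 0\mid c_j/2\rangle,\qquad\langle\mathbf 1,\mathbf 0\mid a_1,v/2\rangle,\qquad\langle\mathbf 0,\mathbf 0\mid a_1,v,g_p/2\rangle.\tag{1}$$
The $tK$ tuples of $B_1,\dots,B_t$ are the *targets*. They are the tuples that will be disclosed.

Let $T^*$ have the groups as its blocks, with the stars shown in Table 3. The patterns are disjoint: $O$ and the first guard differ in $x$, and any other two groups differ in a switch that is starred in neither. Each block has at least $k$ tuples and is uniform on at least $\ell$ values. Thus $T^*$ is valid and tight, and its cost is
$$\kappa=tK^2+2hR+ND .$$

The first lemma is the general form of Table 2.

**LEMMA 2** *Suppose a block holds $m$ copies of each of $\ell$ values, $\alpha$ further copies of one of these values, and $r$ tuples with other values, none of which occurs more than twice.*

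*(i) If $r=0$ and $\alpha\ge1$, the block is not diverse.*

*(ii) If $\alpha=0$, or if $\alpha\le2$ and $r\ge1$, the block is diverse.*

In case (i) the distribution has $\ell$ values and is not uniform, so its entropy is below $\log\ell$. In case (ii) we have $\alpha^2+2r\le6r\le2mr$, because $m\ge3$. Hence the multiplicities $n_s$ satisfy
$$\sum_s n_s^2\le\ell m^2+2m\alpha+\alpha^2+2r\le\ell m^2+2m(\alpha+r)\le\frac{(\ell m+\alpha+r)^2}{\ell}.$$
So the frequencies $\pi_s$ satisfy $\sum_s\pi_s^2\le1/\ell$. By Jensen's inequality, the entropy is at least $-\log\sum_s\pi_s^2\ge\log\ell$. This proves Lemma 2.

Next we show that the publisher has no cheap alternative to $T^*$.

**LEMMA 3** *Every valid tight generalization of $T$ other than $T^*$ costs at least $tK^2+SR$.*

Take a valid tight generalization of $T$. We first claim that the tuples of each $B_i$ carry at least $K^2$ stars in total. If one of them shares a block with a tuple outside $B_i$, the two differ in a switch, which already gives $R\ge K^2$ stars. Otherwise each of them shares a block with another tuple of $B_i$, so its block covers $\langle\mathbf 0,\mathbf 0\mid a_i\rangle$. Then all $K$ tuples lie in one block, with $K$ stars each.

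Each guard has a half switch that is half in no other group. So if a guard shares its block with any other tuple, its own tuples carry at least $SR$ stars, and the bound follows.

Assume therefore that each guard is a block by itself. Then no other block covers a string in (1), and all remaining tuples have every switch on or off. We show that the generalization is $T^*$.

1. *Each $H_j$ is a block.* Suppose the block of $H_j$ contains a tuple with $x_j=0$. That tuple has $c_j$ off, so $x_j$ and all of $c_j$ are starred. The block then covers $\langle\mathbf 0,\mathbf 0\mid c_j/2\rangle$, which is impossible. Outside $H_j$ and the guards, the only tuples with $x_j=1$ are the targets with value $A_j$. By Lemma 2(i), the block contains none of them.

2. *The group $O$ lies in one block, and $x$ is not entirely starred there.* The tuple at $\langle\mathbf 0,\mathbf 0\mid b\rangle$ shares its block with another tuple, which has $b$ off. So $b$ is starred, and the block covers $\langle\mathbf 0,\mathbf 0\mid\ \rangle$ and contains $O$. If all of $x$ were starred, it would cover $\langle\mathbf 1,\mathbf 0\mid b/2\rangle$.

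3. *Each $B_i$ is a block.* The block of the target $\langle e_j,\mathbf 0\mid a_i\rangle$ contains a value other than $A_j$. By step 1, a tuple with such a value has $x_j=0$. Hence the block covers $\langle\mathbf 0,\mathbf 0\mid a_i\rangle$. This holds for every $j$, so $B_i$ lies in one block, and all of $x$ is starred there. A further tuple in this block would be of one of two kinds.
   - It has $a_i$ off. Then the block covers $\langle\mathbf 0,\mathbf 0\mid\ \rangle$ and is the block of $O$, against step 2.
   - It belongs to $Z$ or to some $Y_p$, and $i=1$. Then $v$ is starred, and the block covers $\langle\mathbf 1,\mathbf 0\mid a_1,v/2\rangle$, which is impossible.

4. *The group $Z$ is a block.* If the block of $z$ contained a tuple with $v$ off, it would cover $\langle\mathbf 0,\mathbf 0\mid a_1\rangle$, which is covered by $B_1$. If it contained $Y_p$, it would cover $\langle\mathbf 0,\mathbf 0\mid a_1,v,g_p/2\rangle$. So it contains only tuples of $Z$. It contains at least one besides $z$, and hence all of them.

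5. *Each $Y_p$ is a block.* A further tuple in its block would have $g_p$ off. The block would then cover $\langle\mathbf 0,p\mid a_1,v\rangle$, which is covered by $Z$.

Only $O$ remains, so it is a block too. A tight generalization is determined by its blocks, and Lemma 3 follows.

We now take the adversary's view. Let $T'$ be any table of which $T^*$ is a generalization. We keep the names $B_i,H_j,O,Z,Y_p$ for the corresponding blocks of $T'$, whose starred bits may now be arbitrary. Let $Z_p$ consist of the tuples of $Z$ that have $y=p$ in $T'$.

**LEMMA 4** *Suppose that, in $T'$, some tuple of some $B_i$ has value $A_{j'}$ and $x_j=1$, where $j\ne j'$. Suppose also that every $p\ne\mathbf 0$ with $0<|Z_p|<k$ belongs to $P$. Then*
$$\mathrm{opt}(T')\le tK^2+\lambda R(|P|+2).$$

We regroup $T'$ as follows; the case $i=1$ is allowed.

- The block $Q_1$ consists of $H_j$ and the tuples of $B_1\cup B_i$ with $x_j=1$. Its pattern has $x_j=1$ and $y=\mathbf 0$. The other bits of $x$ and the switches $a_1,a_i,c_j$ are starred. All other switches are off.
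- The block $Q_0$ consists of $O$ and the tuples of $B_1\cup B_i$ with $x_j=0$, together with $Z_{\mathbf 0}$ if $|Z_{\mathbf 0}|<k$. Its pattern has $x_j=0$ and $y=\mathbf 0$. The other bits of $x$ and the switches $a_1,a_i,b$ are starred, and so is $v$ if $|Z_{\mathbf 0}|<k$. All other switches are off.
- For $p\ne\mathbf 0$ with $0<|Z_p|<k$, the set $Z_p\cup Y_p$ is a block. Its pattern is $\langle\mathbf 0,p\mid a_1,v\rangle$ with $g_p$ starred.
- Each $Z_p$ with at least $k$ tuples is a block without stars.
- All remaining blocks of $T^*$ are kept.

*The patterns are disjoint.* Every pattern now has a fixed $y$. For $p\ne\mathbf 0$, the only patterns with $y=p$ belong to $Z_p$ and $Y_p$, which are either merged or separated by $g_p$.

It remains to consider $y=\mathbf 0$. The blocks $Q_0$ and $Q_1$ differ in $x_j$. Each kept $B_{i'}$ or $H_{j''}$ has a switch on that is off in both $Q_0$ and $Q_1$. If $Z_{\mathbf 0}$ is a block of its own, it has $v$ on while $Q_0$ and $Q_1$ have $v$ off; it avoids the kept blocks because $Z$ did. Finally, consider the guards.

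- The guards of $b$ and $v$ have $x=\mathbf 1$, so they avoid $Q_0$. They avoid $Q_1$ because $b$ and $v$ are off there.
- The guard of $c_j$ has $x=\mathbf 0$, so it avoids $Q_1$. It avoids $Q_0$ because $c_j$ is off there.
- Every other guard has a half switch that is off in both $Q_0$ and $Q_1$.

*The blocks are valid.* Each of $A_1,\dots,A_K$ occurs at most twice in $B_1\cup B_i$. Lemma 2(ii) applies to $Q_1$ with $\alpha\le2$ and $r\ge1$, since $Q_1$ contains $A_{j'}$. It applies to $Q_0$ and to $Z_p\cup Y_p$ with $\alpha=0$. All these blocks have at least $h\ge k$ tuples. A block $Z_p$ has at least $k\ge\ell$ tuples, with distinct values.

*The cost is small.* The kept blocks cost at most $tK^2$. At most $|P|+2$ new blocks have stars. Each has at most $h+3K$ tuples, and its pattern has at most $K+8R\le9R$ stars. This proves Lemma 4.

**The inference.** Suppose the parameters satisfy
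$$\rho\,\bigl(tK^2+\lambda R(|P|+2)\bigr)<\kappa\qquad\text{and}\qquad\rho\kappa<tK^2+SR.\tag{2}$$
By Lemma 3 and the second inequality, $\mathrm{opt}(T)=\kappa$, and $T^*$ is the only $\rho$-optimal generalization of $T$.

Now let $P=\{0,1\}^D\setminus\{\mathbf 0\}$, so that the second hypothesis of Lemma 4 always holds. Take any $T'\in\mathcal G_\rho^{-1}(T^*)$. Then $\mathrm{opt}(T')\ge\kappa/\rho$. By Lemma 4 and the first inequality of (2), the tuple with value $A_j$ in $B_i$ has $x\in\{\mathbf 0,e_j\}$, for all $i$ and $j$.

Since $T^*$ is tight for $T'$, some tuple of $B_i$ has $x_j=1$. This can only be the tuple with value $A_j$. Hence every $B_i$ is the same in $T'$ as in $T$. All $tK$ targets are thus recovered and totally disclosed. Their strings are distinct and their posterior belief is $1/K$.

It remains to satisfy (2) with exactly $n$ tuples. Extra tuples can be added to a guard without affecting (2), so it suffices to have
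$$tK+N+h(K+1+|P|)+S(K+2+|P|)\le n.\tag{3}$$

**Part (a).** Let $\rho=1$, and take
$$D=1,\qquad P=\{1\},\qquad R=K^2,\qquad N=3\lambda R,\qquad S=2h+3\lambda+1 .$$
Then $\kappa=tK^2+(2h+3\lambda)R$, and (2) holds for every $t$. The terms of (3) other than $tK$ add up to a constant $n_1$. Choose $t=\lfloor(n-n_1)/K\rfloor$ and $C=n_1+K$.

**Part (b).** Take
$$D=\Bigl\lfloor\frac\varepsilon2\log n\Bigr\rfloor,\qquad R=\lceil\sqrt n\,\rceil,\qquad S=\lceil n^{1-3\varepsilon/4}\rceil,$$
$$\theta=\frac{\rho K}{D},\qquad t=\Bigl\lfloor\frac{n}{K(1+3\theta)}\Bigr\rfloor,\qquad N=\lceil2\theta tK\rceil .$$
The estimates below hold for large $n$, uniformly in $\rho$. We have $|P|<n^{\varepsilon/2}$. Since $1+3\theta\le4K\rho$, we have $t=\Omega(n^{1/2+\varepsilon})$. In particular $N\ge k+1$.

To check (3), note that $\theta\ge K/D$ gives $\theta/(1+3\theta)=\Omega(1/\log n)$. Therefore
$$tK+N\le n-\frac{\theta n}{1+3\theta}+1=n-\Omega(n/\log n),$$
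while the other terms of (3) are $O(n^{1-\varepsilon/4})$.

For the first inequality of (2), we have $\lambda R(|P|+2)=O(n^{1/2+\varepsilon/2})$, which is at most $tK^2$. The inequality follows because $\kappa>ND\ge2\rho tK^2$.

For the second, $\kappa\le nK+2hR+nD=O(n\log n)$. So $\rho\kappa=O(n^{3/2-\varepsilon}\log n)$, which is less than $SR\ge n^{3/2-3\varepsilon/4}$.

Finally,
$$tK\ge\frac n{1+3\theta}-K\ge\frac n{1+4\theta},$$
because the two fractions differ by $\theta n/((1+3\theta)(1+4\theta))=\Omega(\sqrt n/\log n)$. Since $D\ge(\varepsilon/4)\log n$, we have $4\theta\le16K\rho/(\varepsilon\log n)$. □

**Remark.** Fang and Chang ask whether some choice of utility function and privacy requirement makes optimization safe. For the present privacy requirement, no natural reweighting of the stars does. Part (a) remains true if a tuple with $j$ stars is charged $f(j)$, where $f$ is strictly increasing and unbounded and $f(0)=0$.

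To see this, keep $D=1$ and $P=\{1\}$. Choose large enough constants $R$, $N$ and $S$, in this order, so that
$$f(R)\ge Kf(K),\qquad Nf(1)>3(h+3K)f(9R),\qquad Sf(R)>hf(2R)+Nf(1).$$
The proofs of Lemmas 3 and 4 then give the bounds $tKf(K)+Sf(R)$ and $tKf(K)+3(h+3K)f(9R)$, respectively. The cost of $T^*$ is $tKf(K)+hf(2R)+Nf(1)$, which lies strictly between them.

### 4.4 A Matching Upper Bound

The factor $\log n$ in Theorem 1(b) arose because the construction provides a group $Y_p$ for each nonzero hidden value of $y$. We now show that no construction can improve on this factor.

**THEOREM 5** *For every $\rho\ge1$, a $\rho$-optimal generalization of a table of $n$ tuples totally discloses at most $\max\{3,\ 128\,n\ln n/\rho\}$ tuples.*

**Proof:**

Let $T^*$ be a $\rho$-optimal generalization of $T$, with cost $\kappa$ and with $u$ totally disclosed tuples. Since $n\ge2$, the bound exceeds $n$ when $\rho<16$. So we may assume $\rho\ge16$ and $u\ge4$. Put $L=16\ln n$. Call a block *wide* if its pattern has more than $L$ stars, and *narrow* otherwise.

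Among the disclosed tuples, choose $(q,s)$ so that its block $B$ has the fewest stars. Let $r_B$ be the number of stars in that pattern. Then $r_B\le\kappa/u\le\kappa/4$. As $B$ is diverse, it contains a tuple $\tau$ whose value is not $s$.

We form a table $T'$ from $T$ by changing only starred bits.

1. Narrow blocks are unchanged, with one exception. If $B$ is narrow, we add the same vector modulo 2 to all its strings, so that $\tau$ moves to $q$.
2. In each wide block we name two tuples as *partners*. Every tuple except the second partner receives independent uniform bits in the starred positions. The second partner receives the complement of the first partner's bits there.
3. If $B$ is wide, we let $\tau$ be its first partner and give $\tau$ the string $q$ instead of a random one. In this case we call $\tau$ and its partner *exceptional*.

Whatever the random bits, $T^*$ is a valid tight generalization of $T'$. Also, $T'$ has a tuple with string $q$ and value other than $s$. Since $(q,s)$ is totally disclosed, $T'\notin\mathcal G_\rho^{-1}(T^*)$, that is,
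$$\kappa>\rho\cdot\mathrm{opt}(T').\tag{4}$$

Consider a non-exceptional tuple in a wide block with $r$ stars. It differs from its partner, if it has one, in $r$ positions. Its $r$ random bits are uniform and independent of the string of any other given tuple. By Hoeffding's inequality [5], the two strings differ in fewer than $r/4$ positions with probability at most $e^{-r/8}<n^{-2}$. There are fewer than $n^2$ ordered pairs of tuples, so we can fix an outcome in which none of these events occurs.

In any valid generalization of $T'$, such a tuple shares its block with another tuple, and so it carries at least $r/4$ stars. Counting the narrow blocks, the exceptional tuples and the rest separately, we get
$$\kappa\le nL+2r_B+4\,\mathrm{opt}(T').$$
Since $2r_B\le\kappa/2$, this gives
$$\kappa\le2nL+8\,\mathrm{opt}(T').\tag{5}$$

Next consider a disclosed tuple in a narrow block. Since $T\in\mathcal G_\rho^{-1}(T^*)$, all tuples sharing its string in $T$ have the same value. This remains true in $T'$, because its block was at most translated and the other blocks stay inside their own patterns. So this tuple cannot lie in a diverse block without stars.

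Non-exceptional tuples of wide blocks also need a star. Therefore $\mathrm{opt}(T')\ge u-2\ge u/2$. With (4) and (5), we obtain
$$\rho<\frac{4nL}{u}+8 .$$
As $\rho\ge16$, it follows that $u<8nL/\rho=128\,n\ln n/\rho$. □

Theorem 1 with $K=k$ and Theorem 5 together locate the threshold.

**COROLLARY 6** *Fix $k\ge\ell\ge2$ and $0<\varepsilon<1/2$. Then $\Delta(n,1)=n-O(1)$. Uniformly for $1\le\rho\le n^{1/2-\varepsilon}$,*
$$\Delta(n,\rho)=\Theta\Bigl(n\cdot\min\Bigl\{1,\frac{\log n}{\rho}\Bigr\}\Bigr).$$
*Moreover, $\Delta(n,\rho)/n$ tends to $1$ if $\rho=o(\log n)$, and to $0$ if $\rho/\log n\to\infty$.*

**Remark.** Theorem 5 also has an algorithmic reading. Suppose the publisher returns a uniformly random $\rho$-optimal generalization, and the adversary's prior gives every table positive probability. Then the bound applies even if the adversary knows the algorithm. It excludes only certainty, and should not be read as a privacy guarantee.

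### 4.5 Adversaries Who Know the Identifiers

Suppose now, as in [10, 11], that the adversary knows the multiset of strings of $T$, for instance from a public register. Total disclosure is then defined using only those candidate tables that have these strings. The groups $Y_p$ become unnecessary, and the logarithmic limit disappears.

**THEOREM 7** *Fix $K\ge k\ge\ell\ge2$. There is a constant $C$ such that, for all $\rho\ge1$ and $n\ge C\rho^2$, some table $T$ of $n$ tuples has a valid generalization and satisfies the following. Every valid generalization of $T$ with cost at most $\rho\cdot\mathrm{opt}(T)$, tight or not, totally discloses at least $n-C\rho^2$ tuples to an adversary who knows the strings of $T$ and this cost guarantee. These tuples have distinct strings and posterior belief $1/K$.*

**Proof:**

Use Table 3 with
$$P=\emptyset,\qquad R=nK,\qquad N=k+1,\qquad D=\lceil\rho(1+2\lambda)R\rceil,\qquad S=\lceil\mu\rho^2\rceil,$$
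where $\mu=1+2h+2(k+1)(1+2\lambda)$. The terms of (3) other than $tK$ add up to $O(\rho^2)$. Let $t$ be the largest integer satisfying (3). For a suitable $C$ we then have $t\ge1$, $R\ge K^2$ and $tK\ge n-C\rho^2$.

Since $tK^2\le R$, we have
$$\rho(tK^2+2\lambda R)\le D<\kappa\le\mu\rho R .$$
Hence $\rho\kappa\le SR$, and both inequalities of (2) hold.

Knowing the strings, the adversary can remove all needless stars from the released table. The result is $\rho$-optimal for $T$ and for every other candidate, so by (2) and Lemma 3 it is $T^*$.

Let $T'\in\mathcal G_\rho^{-1}(T^*)$ have the same strings as $T$. The only nonempty $Z_p$ with $p\ne\mathbf 0$ is $Z_{\mathbf 1}$, and it has $k$ tuples. So the second hypothesis of Lemma 4 holds. By that lemma and (2), the tuple of $B_i$ at $x=e_j$ has value $A_j$, for all $i$ and $j$. Thus all $tK$ targets are totally disclosed. □

## 5 Conclusion

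With disjoint patterns, entropy $\ell$-diversity and the number of stars as the loss, an optimal table can disclose all but a constant number of its tuples. Among algorithms with tight outputs, a ratio of order $\log n$ is necessary and sufficient to keep certain disclosure below a fixed fraction of every table, when the adversary has no outside information. If the identifiers are public, a ratio of $o(\sqrt n)$ still allows almost every tuple to be disclosed.

These are worst-case statements. The tables are specially built, their strings are long, and the guards rely on the rule that patterns are disjoint. It would be interesting to know the threshold when patterns may overlap, and whether needless stars help against an adversary who does not know the strings. We also leave open the order of $\Delta(n,\rho)$ for $\rho\ge\sqrt n$, and whether the term $\rho^2$ in Theorem 7 can be reduced.

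## References

1. S. Chhillar, M. K. Righi, R. E. Sutter, and E. M. Kornaropoulos. Exposing privacy risks in anonymizing clinical data: Combinatorial refinement attacks on k-anonymity without auxiliary information. arXiv:2509.03350, 2025.
2. A. Cohen. Attacks on deidentification's defenses. *USENIX Security Symposium*, 2022. arXiv:2202.13470.
3. G. Cormode, N. Li, T. Li, and D. Srivastava. Minimizing minimality and maximizing utility: Analyzing method-based attacks on anonymized data. *Proceedings of the VLDB Endowment*, 3(1):1045–1056, 2010.
4. C. Fang and E.-C. Chang. Information leakage in optimal anonymized and diversified data. *Information Hiding*, 2008. Cryptology ePrint Archive, 2008/347.
5. W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.
6. X. Jin, N. Zhang, and G. Das. ASAP: Eliminating algorithm-based disclosure in privacy-preserving data publishing. *Information Systems*, 2011.
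7. A. Machanavajjhala, J. Gehrke, D. Kifer, and M. Venkitasubramaniam. ℓ-diversity: Privacy beyond k-anonymity. *International Conference on Data Engineering*, 2006.
8. A. Meyerson and R. Williams. On the complexity of optimal k-anonymity. *ACM Symposium on Principles of Database Systems*, pages 223–228, 2004.
9. L. Sweeney. k-anonymity: A model for protecting privacy. *International Journal of Uncertainty, Fuzziness and Knowledge-Based Systems*, 10(5):557–570, 2002.
10. R. C.-W. Wong, A. W.-C. Fu, K. Wang, and J. Pei. Minimality attack in privacy preserving data publishing. *Very Large Data Bases*, pages 543–554, 2007.
11. X. Xiao, Y. Tao, and N. Koudas. Transparent anonymization: Thwarting adversaries who know the algorithm. *ACM Transactions on Database Systems*, 2010. arXiv:1003.5080.
12. X. Xiao, K. Yi, and Y. Tao. The hardness and approximation algorithms for l-diversity. *International Conference on Extending Database Technology*, 2010. arXiv:0912.5426.
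13. L. Zhang, S. Jajodia, and A. Brodsky. Information disclosure under realistic assumptions: Privacy versus optimality. *ACM Conference on Computer and Communications Security*, 2007.
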